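\documentclass[journal,onecolumn,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,booktabs,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cL}{\mathcal L}
\newcommand{\cW}{\mathcal W}
\newcommand{\ii}{\mathrm i}
\DeclareMathOperator{\spl}{sp}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\clip}{clip}
\allowdisplaybreaks

\begin{document}
\title{Federated Contrastive Encoder Training without a Noise Floor: Minimax Rates in SNR and Sample Size}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Federated self-supervised modulation classification trains an encoder on noisy I/Q sequences, with the aim of optimizing a contrastive objective defined on clean signals. The analysis of Akram, Chen and Vikalo leaves a floor on the squared gradient of this objective. The floor is of constant order for ReLU encoders and of order $\gamma^{-1}$ for Softplus encoders, where $\gamma$ is the SNR. For the same iteration we lower these bounds to $\gamma^{-1/2}$ and, if clean signals stay below the clipping level, $\gamma^{-2}$. We then remove the floor at every fixed SNR by preprocessing the received data. With $n$ samples per client and known SNR, the error is governed by $m=\log n/\log(1+\sqrt{\gamma^{-1}\log n})$. For ReLU it is of order $1/m$ if the clean objectives are smooth. Without smoothness, it is of order $\min\{1,(\delta m)^{-2}\}$ for Goldstein stationarity at radius $\delta$. For Softplus it is $1/n+e^{-\Theta(m)}$. No client dissimilarity condition is needed. Lower bounds constructed within the causal CNN and triplet-loss model show that these rates are minimax optimal, up to constant factors for ReLU and up to the constant in the exponent for Softplus.
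\end{abstract}

\section{Introduction}

Wireless receivers collect many unlabeled I/Q sequences, and federated self-supervised learning lets them train a common encoder without pooling these recordings. Every recording contains receiver noise, so the objective that clients can evaluate differs from the one defined by the underlying signals. A basic question for automatic modulation classification (AMC) is how closely training can approach a stationary point of the clean objective at a given signal-to-noise ratio (SNR).

Akram, Chen and Vikalo~\cite{acv} study this question for FedSSL-AMC, which trains the causal CNN of~\cite{fdj} with a triplet loss. Their Theorems~2 and~4 adapt the FedProx descent inequality~\cite{fedprox} to noisy inputs. For Softplus activations, descent is guaranteed while the squared gradient exceeds a multiple of $1/\gamma$. For ReLU activations, the threshold does not vanish even as $\gamma\to\infty$. Both results assume smooth objectives and bounded local dissimilarity.

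General optimization theory does not remove these floors. Yuan and Li~\cite{yuanli} analyze FedProx without the dissimilarity condition, but with uncorrupted data. The upper and lower bounds for biased gradients in~\cite{as,sb} take the size of the bias as given. Corrected scores~\cite{stef,ns} and the recent inverse Weierstrass SGD of Dufraiche et al.~\cite{iwp} cancel Gaussian input noise exactly, provided the loss is regular enough for Gaussian smoothing to be inverted. This requires an entire function of the input, and the triplet loss is in general not entire under either activation.

Our tools come from Gaussian deconvolution. Polynomial approximation for upper bounds and moment matching for lower bounds go back to~\cite{lns,cailow}. At a fixed noise level, the scale $\log\log n/\log n$ is known for estimating a compactly supported mixing law~\cite{wuyang}, and related rates for Lipschitz and analytic functionals appear in~\cite{kpt}. The quantity $m$ in our bounds was identified by Ma, Wu and Yang~\cite{mwy} as the number of components needed to approximate a Gaussian mixture. Smoothing a uniformly accurate surrogate to control gradients is an idea of Jin et al.~\cite{jin}. What we add is the minimax rate of the training problem itself, jointly in SNR and sample size.

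Our contributions, summarized in Table~\ref{tab}, are the following.
\begin{itemize}
\item \textbf{Lower floors for the original iteration}: The SNR-independent term in~\cite[Theorem~2]{acv} can be removed under the hypotheses of that theorem. For Softplus, the SNR exponent doubles when clean signals stay below the clipping level.
\item \textbf{Convergence at every SNR}: A randomized quantizer replaces each received sample by one sample with a signed weight. Proximal training on these samples has no noise floor. For ReLU this holds without smoothness or weak convexity.
\item \textbf{Matching lower bounds}: No estimator achieves better worst-case rates, even with access to the data of all clients. For Softplus, an SNR of order $\log n$ is necessary and sufficient for the noiseless rate $1/n$.
\end{itemize}

\begin{table}[ht]
\centering
\caption{Squared stationarity error of the clean objective after sufficiently many rounds. The first two columns concern population objectives.}
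\label{tab}
\begin{tabular}{lccc}
\toprule
Setting & Bound of \cite{acv} & Same iteration, this paper & Algorithm~\ref{alg} and lower bound\\
\midrule
ReLU, smooth objectives & $O(1)$ & $O(\gamma^{-1/2})$ & $1/m$\\
ReLU, no smoothness & -- & -- & $\min\{1,(\delta m)^{-2}\}$\\
Softplus & $O(\gamma^{-1})$ & $O(\gamma^{-2})$ & $1/n+e^{-\Theta(m)}$\\
\bottomrule
\end{tabular}
\end{table}

Section~II describes the model and the method. Section~III states the upper and lower bounds, and Section~IV concludes. Proofs are in the appendix.

\section{Noise-Corrected Federated Learning for AMC}

\subsection{Contrastive learning on noisy I/Q sequences}

We use the model analyzed in~\cite{acv}. The encoder $f(\cdot;\Theta)$ acts on $\R^{2\times T}$. It has $\Psi$ bias-free causal convolutional layers, with kernel size $\chi$, $\hat c$ channels, left zero padding, and dilation $2^{l-1}$ in layer $l$. Every layer but the last is followed by ReLU or by Softplus, $\spl(s)=\log(1+e^s)$. A training tuple $x=(x^{ref},x^{pos},x_1^{neg},\dots,x_K^{neg})$, with $K\ge1$, has dimension $D=2T(K+2)$ and triplet loss
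\[
\ell(\Theta;x)=\spl\big(-\langle f(x^{ref}),f(x^{pos})\rangle\big)+\sum_{k=1}^K\spl\big(\langle f(x^{ref}),f(x_k^{neg})\rangle\big).
\]

\begin{assumption}\label{a1}
The trainable weights $\Theta$ range over a compact convex set $\cW\subset\R^d$. Any remaining weights are fixed.
\end{assumption}

The case of~\cite{acv} is that all weights are trainable and $\cW$ is a box. We write $\cW_r=\{\Theta:\dist(\Theta,\cW)\le r\}$.

\begin{assumption}\label{a2}
Client $c\in\{1,\dots,C\}$ holds $n$ independent tuples $Y=X+\sigma Z$. Here $X\sim\mathcal D_c$ is supported on $[-1,1]^D$, $Z\sim\mathcal N(0,I_D)$ is independent of $X$, and $\sigma=\gamma^{-1/2}$ is known.
\end{assumption}

Thus $\gamma$ is the peak SNR, which differs from the SNR in~\cite{acv} by the peak-to-average power ratio. Given client weights $p_c\ge0$ summing to one, the clean objectives are
\[
\cL_c(\Theta)=\E_{X\sim\mathcal D_c}\ell(\Theta;X),\qquad \cL=\sum_c p_c\cL_c .
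\]
Let $N_\cW$ be the normal cone of $\cW$. The Goldstein subdifferential $\partial_\delta\cL(\Theta)$ is the closed convex hull of the Clarke subgradients at points within distance $\delta$ of $\Theta$. We measure stationarity by
\[
S(\Theta)=\dist\big(0,\nabla\cL(\Theta)+N_\cW(\Theta)\big),\qquad
S_\delta(\Theta)=\dist\big(0,\partial_\delta\cL(\Theta)+N_\cW(\Theta)\big).
\]
In the interior of $\cW$, $S$ is the gradient norm. Finally, define
\begin{equation}\label{m}
m=\frac{\log n}{\log\big(1+\sqrt{\gamma^{-1}\log n}\big)} .
\end{equation}
We have $m\asymp\sqrt{\gamma\log n}$ for $\gamma\ge\log n$, and $m\sim2\log n/\log\log n$ for fixed $\gamma$.

\subsection{Signed quantization of received samples}

Let $N=\lfloor m/(16D(D+1))\rfloor$, and suppose $N\ge1$. Put $J=(D+2)N$, $t_j=2\pi j/J$ and $u_j=2\cos t_j$ for $1\le j\le J$. From the Fej\'er kernels $\mathcal K_k(t)=\sum_{|l|<k}(1-|l|/k)e^{\ii lt}\ge0$, form the de la Vall\'ee Poussin kernel
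\[
V=\big((D+1)\mathcal K_{(D+1)N}-\mathcal K_N\big)/D .
\]
Define real polynomials $q_j$ and $\tilde q_j$, of degree less than $(D+1)N$, by
\[
q_j(2\cos t)=\frac{V(t-t_j)+V(t+t_j)}{2J},\qquad
\tilde q_j(y)=\E\,q_j(y+\ii\sigma Z'),\quad Z'\sim\mathcal N(0,1).
\]
Set $\Lambda(y)=\sum_j|\tilde q_j(y)|$. The appendix shows that $\sum_j\tilde q_j\equiv1$, so $\Lambda\ge1$.

To quantize a tuple $Y$, independently for each coordinate $k$ draw an index $j_k$, choosing $j$ with probability $|\tilde q_j(Y_k)|/\Lambda(Y_k)$. The output is
\begin{equation}\label{quant}
U=(u_{j_1},\dots,u_{j_D})\in[-2,2]^D,\qquad
\omega=\prod_{k=1}^D\Lambda(Y_k)\operatorname{sign}\tilde q_{j_k}(Y_k).
\end{equation}
This step is performed once and does not involve the encoder.

\subsection{Federated training on corrected objectives}

For $0<\delta\le1/4$, write $h^{[\delta]}(\Theta)$ for the average of $h$ over the ball of radius $\delta$ about $\Theta$. Each client forms one of three objectives from its samples:
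\begin{align}
F_c(\Theta)&=\frac1n\sum_{i=1}^n\omega_i\,\ell^{[\delta]}(\Theta;U_i)&&\text{(ReLU)},\label{F1}\\
F_c(\Theta)&=\frac1n\sum_{i=1}^n\omega_i\,\ell(\Theta;U_i)&&\text{(Softplus, }\gamma<\alpha^{-2}\log n),\label{F2}\\
F_c(\Theta)&=\frac1n\sum_{i=1}^n\mathbf 1\{\tilde Y_i\in\Omega\}\operatorname{Re}\ell(\Theta;\tilde Y_i)&&\text{(Softplus, }\gamma\ge\alpha^{-2}\log n).\label{F3}
\end{align}
Here $\tilde Y_i=Y_i+\ii\sigma Z_i'$ with fresh $Z_i'\sim\mathcal N(0,I_D)$, so \eqref{F3} is a truncated version of the Monte Carlo correction of~\cite{ns}. The set $\Omega$ and the constants $\alpha$ and $G$ are given in Lemma~\ref{reg} below.

Local updates obey the inexactness condition of~\cite{fedprox,acv}, with $\eta\in[0,1]$:
\begin{equation}\label{test}
\|\nabla F_c(\Theta_c^{t+1})+\mu(\Theta_c^{t+1}-\Theta^t)\|\le\eta\|\nabla F_c(\Theta^t)\| .
\end{equation}
As in those analyses, we do not count local computation. If the quantizer is called for and $N=0$, the algorithm returns $\Theta^0$.

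\begin{algorithm}[ht]
\caption{Noise-corrected proximal encoder training}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} number of rounds $\tau$, parameters $\mu,\eta$, initial point $\Theta^0\in\cW$
\STATE Each client forms $F_c$ by \eqref{F1}, \eqref{F2} or \eqref{F3}
\FOR{$t=0,\dots,\tau-1$}
\STATE Client $c$ uploads a point $\Theta_c^{t+1}$ that satisfies \eqref{test} and $\|\Theta_c^{t+1}-\Theta^t\|\le(G+2)/\mu$. If there is none, it uploads $\Theta^t$
\STATE The server sets $\Theta^{t+1}$ to the projection of $\sum_cp_c\Theta_c^{t+1}$ onto $\cW$
\ENDFOR
\STATE \textbf{Output:} $\hat\Theta$, drawn uniformly from $\Theta^1,\dots,\Theta^\tau$
\end{algorithmic}
\end{algorithm}

\section{Analysis of Encoder Training under Signal Noise}

Assumptions~\ref{a1} and~\ref{a2} hold throughout. The positive constants $c_1,c_2,\dots$ and those implied by $\lesssim$ may depend on the architecture, the fixed weights, $T$, $K$, $\cW$, and any assumed smoothness constant $L$. In lower bounds they may also depend on $C$. They do not depend on $n,\gamma,\delta,\tau$ or the client distributions. The finite-sample results assume
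\begin{equation}\label{range}
n\ge3,\qquad n^{-1/2}\le\gamma\le n^{1/2},
\end{equation}
which holds at any fixed SNR once $n$ is large. In this range $1\le m\le\log n+\sqrt{\gamma\log n}$, where the upper bound uses $\log(1+s)\ge s/(1+s)$.

\subsection{Convergence to stationary points of the clean objective}

We first record the regularity of the loss and the properties of the quantizer.

\begin{lemma}\label{reg}
For either activation, $\ell$ is $G$-Lipschitz on $\cW_{1/2}\times[-2,2]^D$ for some $G$. For Softplus there is $\alpha\in(0,1]$ such that, with
\[
\Omega=\{z\in\mathbb C^D:\dist(z_k,[-2,2])\le\alpha\text{ for all }k\},
\]
$\ell$ extends holomorphically to a neighborhood of $\cW_{1/2}\times\Omega$. Its derivatives of order at most three are bounded on that set.
\end{lemma}

For continuous $h:[-2,2]^D\to\R$, consider all univariate functions obtained by fixing $D-1$ coordinates. Let $E_N(h)$ be the supremum of their best uniform approximation errors by polynomials of degree at most $N$.

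\begin{lemma}\label{lq}
Let $N\ge1$ and $x\in[-1,1]^D$, and apply \eqref{quant} to $Y=x+\sigma Z$. Then
\[
\E\,\omega^2\le73\,n^{1/4},\qquad |\E[\omega h(U)]-h(x)|\le30D\,E_N(h).
\]
\end{lemma}

The next lemma converts gradient accuracy into convergence. Its two parts are versions, for perturbed objectives, of the arguments in~\cite{fedprox} and~\cite{yuanli}. In particular, the rate $\tau^{-2/3}$ is that of~\cite{yuanli}.

\begin{lemma}\label{desc}
On $\cW_{1/4}$, let $\Phi_c$ be $L$-smooth and $G$-Lipschitz, and let $F_c$ be continuously differentiable. Put $\Phi=\sum_cp_c\Phi_c$ and, for $\mu\ge2L$,
\[
\varepsilon_c=\sup_{\cW_{1/4}}\|\nabla F_c-\nabla\Phi_c\|,\qquad
\varepsilon^2=\sum_cp_c\varepsilon_c^2,\qquad \kappa=\frac{\eta+L/\mu}{1-L/\mu}.
\]
(1) Suppose $\Theta^t$ and all $\Theta_c^{t+1}$ lie in $\cW$, \eqref{test} holds, and $\Theta^{t+1}=\sum_cp_c\Theta_c^{t+1}$. If $\sum_cp_c\|\nabla\Phi_c(\Theta^t)\|^2\le B^2\|\nabla\Phi(\Theta^t)\|^2$ and $\kappa B<1$, then
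\[
\Phi(\Theta^{t+1})\le\Phi(\Theta^t)-\frac{1-\kappa B}{2\mu}\|\nabla\Phi(\Theta^t)\|^2+\frac{(G+4)^2\varepsilon^2}{2\mu(1-\kappa B)} .
\]
(2) Run the iteration of Algorithm~\ref{alg} with
\begin{equation}\label{tune}
\mu=\max\{2L,4(G+2)\}\,\tau^{1/3},\qquad\eta\le\tau^{-1/3}.
\end{equation}
Then, with an implied constant depending only on $G$ and $\cW$,
\[
\frac1\tau\sum_{t=1}^\tau\dist\big(0,\nabla\Phi(\Theta^t)+N_\cW(\Theta^t)\big)^2\lesssim(1+L)\tau^{-2/3}+\varepsilon^2 .
\]
\end{lemma}

\subsubsection{Guarantees for ReLU encoders}

The iteration analyzed in~\cite{acv} uses the noisy population objectives
\[
\cL_c^\gamma(\Theta)=\E\,\ell(\Theta;\clip(X+\sigma Z)).
\]
We take $\clip$ to be coordinatewise clipping to $[-2,2]$. An \emph{uncorrected round} is an update as in Lemma~\ref{desc}(1) with $F_c=\cL_c^\gamma$ and $\Phi_c=\cL_c$. Since $\kappa\to\eta$ as $\mu\to\infty$, the hypothesis $B\eta<1$ of~\cite{acv} gives $\kappa B<1$ for all large $\mu$.

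\begin{theorem}\label{t1}
For a ReLU encoder, suppose that $\cL_c$ and $\cL_c^\gamma$ are $L$-smooth on $\cW_{1/2}$ for all $c$. Then for every $\gamma>0$, an uncorrected round satisfies
\begin{equation}\label{onestep}
\cL(\Theta^{t+1})\le\cL(\Theta^t)-\frac{1-\kappa B}{2\mu}\|\nabla\cL(\Theta^t)\|^2+\frac{c_1\gamma^{-1/2}}{\mu(1-\kappa B)} .
\end{equation}
\end{theorem}

The proof of~\cite[Theorem~2]{acv} likewise uses smoothness of both the noisy and the clean objectives. Our proof needs only that clipping is $1$-Lipschitz with bounded range, so it also covers other clipping levels and clipped clean signals.

Smoothness is a strong requirement for ReLU networks. The corrected method does not need it.

\begin{theorem}\label{t2}
For a ReLU encoder, assume \eqref{range} and let the client distributions be arbitrary.

(1) For any $\delta\in(0,1/4]$, Algorithm~\ref{alg} tuned by \eqref{tune} with $dG/\delta$ in place of $L$ satisfies
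\[
\E\,S_\delta(\hat\Theta)^2\lesssim\min\{1,(\delta m)^{-2}\}+\delta^{-1}\tau^{-2/3}.
\]
(2) If each $\cL_c$ is $L$-smooth on $\cW_{1/2}$, then Algorithm~\ref{alg} with $\delta=m^{-1/2}$ and \eqref{tune} satisfies
\[
\E\,S(\hat\Theta)^2\lesssim m^{-1}+\tau^{-2/3}.
\]
\end{theorem}

At every fixed SNR, both bounds tend to zero as $n,\tau\to\infty$.

\subsubsection{Guarantees for Softplus encoders}

By Lemma~\ref{reg}, the clean objectives are now automatically $L$-smooth for a constant $L$.

\begin{theorem}\label{t3}
For a Softplus encoder and every $\gamma>0$, an uncorrected round satisfies \eqref{onestep} with $c_2\gamma^{-2}$ in place of $c_1\gamma^{-1/2}$.
\end{theorem}

This result uses the gap between the signal range and the clipping level, which is not assumed in~\cite{acv}. Any fixed gap would suffice.

\begin{theorem}\label{t4}
For a Softplus encoder, assume \eqref{range} and let the client distributions be arbitrary. Then Algorithm~\ref{alg} with \eqref{tune} satisfies
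\[
\E\,S(\hat\Theta)^2\lesssim n^{-1}+e^{-c_3m}+\tau^{-2/3}.
\]
\end{theorem}

\subsection{Minimax lower bounds}

An encoder whose last layer vanishes is stationary for every data distribution. A lower bound must therefore restrict the weights. We train one weight and fix the others.

\begin{theorem}\label{t5}
Let $\Psi\ge3$ and $\hat c,\chi,T\ge2$. For each activation there is an encoder with one trainable weight in $\cW=[-1/4,1/4]$, and all other weights in $\{0,\pm1\}$, for which the following hold under \eqref{range}. The infima are over all randomized $\cW$-valued functions of the $Cn$ noisy tuples. The suprema are over laws $\mathcal D_1=\dots=\mathcal D_C$ on $[-1,1]^D$.

(1) For ReLU and $0<\delta\le10^{-6}$,
\[
\inf_{\hat\Theta}\sup_{\mathcal D}\E\,S_\delta(\hat\Theta)^2\gtrsim\min\{1,(\delta m)^{-2}\}.
\]
(2) For ReLU and any fixed $L>0$, with the supremum restricted to laws whose clean objective is $L$-smooth on $\cW_{1/2}$,
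\[
\inf_{\hat\Theta}\sup_{\mathcal D}\E\,S(\hat\Theta)^2\gtrsim m^{-1}.
\]
(3) For Softplus,
\[
\inf_{\hat\Theta}\sup_{\mathcal D}\E\,S(\hat\Theta)^2\gtrsim n^{-1}+e^{-c_4m}.
\]
\end{theorem}

The clients in Theorem~\ref{t5} are identical, so a dissimilarity assumption would not improve the rates. The upper and lower bounds have three consequences.

First, at fixed SNR the minimax squared error is of order $\log\log n/\log n$ for ReLU with smooth clean objectives, and is $n^{-\Theta(1/\log\log n)}$ for Softplus.

Second, if $\gamma\to\infty$ and $\gamma^2\le n\le\gamma^{O(1)}$, the smooth ReLU rate is $(\gamma\log\gamma)^{-1/2}$. Over this class, no method using polynomially many samples improves the exponent $1/2$.

Third, for Softplus the rate $1/n$ is attained when $\gamma\ge\alpha^{-2}\log n$, while $\gamma=o(\log n)$ forces error $n^{-o(1)}$. With $n$ of order $\epsilon^{-2}$, stationarity $\epsilon$ therefore requires and is achieved at an SNR of order $\log(1/\epsilon)$. The guarantee of~\cite{acv} needs an SNR of order $\epsilon^{-2}$.

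\section{Conclusion}

Gaussian receiver noise of known power does not impose a stationarity floor on federated contrastive training. Its cost in samples is described by \eqref{m} and depends strongly on the activation.

These are rates for a fixed architecture. The constants are large, and the quantizer is active only once $m\ge16D(D+1)$, so we make no empirical claim. The dependence on the architecture, the sharp constant in the Softplus exponent, and the case of unknown noise power remain open.

\appendices
\section*{Appendix Outline}
\begin{itemize}
\item Section~\ref{sA} lists the standard facts we use and proves Lemmas~\ref{reg}--\ref{desc}.
\item Section~\ref{sB} proves the ReLU upper bounds.
\item Section~\ref{sC} proves the Softplus upper bounds.
\item Section~\ref{sD} proves the lower bounds.
\end{itemize}

\section{Proofs of the main results}

\subsection{Standard facts and supporting lemmas}\label{sA}

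\emph{(F1) Polynomial approximation}~\cite{dl,tref}. By Jackson's theorem, a $G$-Lipschitz function on $[-2,2]$ has degree-$N$ approximation error $O(G/N)$. For $\rho>1$ let $\mathcal E_\rho=\{\cos(t+\ii r):t\in\R,\ |r|\le\log\rho\}$. Every point of this ellipse is within $\rho-1$ of $[-1,1]$. By Bernstein's theorem, a function holomorphic and bounded by $H$ on $\mathcal E_\rho$ has degree-$N$ error at most $2H\rho^{-N}/(\rho-1)$ on $[-1,1]$. A complex polynomial $P$ of degree at most $k$ satisfies $|P(\cos(t+\ii r))|\le e^{k|r|}\max_{[-1,1]}|P|$.

\emph{(F2) Ball averages}~\cite{fkm,lzj}. If $h$ is $G$-Lipschitz on $\cW_{1/2}$, then on $\cW_{1/4}$
\[
\nabla h^{[\delta]}(\Theta)=\frac d\delta\,\E[h(\Theta+\delta v)v]\in\partial_\delta h(\Theta),
\]
where $v$ is uniform on the unit sphere. Hence $h^{[\delta]}$ is $G$-Lipschitz and $(dG/\delta)$-smooth, and $\|\nabla h^{[\delta]}\|\le(d/\delta)\sup|h|$.

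\emph{(F3) Uniform deviations.} Let $(\omega_i,U_i)$ be i.i.d. Let $g(\Theta;u)\in\R^d$ be bounded by $H_0$ and $H_1$-Lipschitz in $\Theta\in\cW_{1/4}$. Then
\[
\E\sup_{\Theta\in\cW_{1/4}}\Big\|\frac1n\sum_i\omega_ig(\Theta;U_i)-\E[\omega g(\Theta;U)]\Big\|^2\lesssim\frac{H_0^2\,\E\omega^2}{n}\log\Big(2+\frac{H_1}{H_0}\Big).
\]
This follows coordinatewise from~\cite[Theorem~2.14.1]{vw}, which bounds the $L_2$ norm of the supremum of an empirical process by a constant times the uniform entropy integral times the $L_2$ norm of the envelope. The envelope here is $H_0|\omega|$. An $(sH_0/H_1)$-net of $\cW_{1/4}$ gives a cover of relative radius $s$ with at most $(1+2H_1\operatorname{diam}(\cW_{1/4})/(sH_0))^d$ elements.

\subsubsection{Proof of Lemma~\ref{reg}}
The loss is a finite composition of locally Lipschitz maps, so it is Lipschitz on compact sets. With Softplus, these maps are real analytic. The loss then extends holomorphically to a complex neighborhood of the compact set $\cW_{1/2}\times[-2,2]^D$. For small $\alpha$, the compact set $\cW_{1/2}\times\Omega$ lies in this neighborhood, and each derivative is bounded on it. \hfill$\blacksquare$

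\subsubsection{Proof of Lemma~\ref{lq}}
The Fourier coefficients of $V$ equal $1$ for $|l|\le N$. Averaging over the nodes $t_j$ integrates trigonometric polynomials of degree less than $J$ exactly. Therefore the operator $Qh(x)=\sum_jq_j(x)h(u_j)$ reproduces polynomials of degree at most $N$. In particular, $\sum_jq_j\equiv\sum_j\tilde q_j\equiv1$. The Fej\'er kernels are nonnegative with mean one, so
\begin{equation}\label{leb}
\sum_j|q_j(x)|\le\Lambda_0:=1+2/D\qquad(|x|\le2).
\end{equation}

\emph{Bias.} For independent scalar standard normals, $\xi=Z+\ii Z'$ is rotation invariant, so $\E\xi^k=0$ for $k\ge1$. Thus $\E\tilde q_j(x+\sigma Z)=\E q_j(x+\sigma\xi)=q_j(x)$. By independence across coordinates,
\[
\E[\omega h(U)]=(Q_1\cdots Q_Dh)(x),
\]
where $Q_k$ applies $Q$ in coordinate $k$. Polynomial reproduction and \eqref{leb} give $\|Q_kh-h\|_\infty\le(1+\Lambda_0)E_N(h)$. Since $Q_1\cdots Q_D-I=\sum_kQ_1\cdots Q_{k-1}(Q_k-I)$, the bias is at most
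\[
D\Lambda_0^D(1+\Lambda_0)E_N(h)\le4e^2D\,E_N(h)\le30D\,E_N(h).
\]

\emph{Second moment.} Let $x\in[-1,1]$ and $z\in\mathbb C$. Write $(x+z)/2=\cos(t+\ii r)$ and $y=x/2$. Expanding gives
\[
|z|^2/4=|\cos(t+\ii r)-y|^2=(\cos t-y\cosh r)^2+(1-y^2)\sinh^2r\ge\tfrac34\sinh^2r .
\]
Hence $e^{|r|}\le1+2\sinh|r|\le1+2|z|$. Apply the last part of (F1) to $\sum_js_jq_j(2\,\cdot)$, and maximize over complex $s_j$ of modulus one. By \eqref{leb},
\[
\sum_j|q_j(x+z)|\le\Lambda_0(1+2|z|)^{(D+1)N}.
\]
Since $(D+1)N\le m/(16D)$, Jensen's inequality yields
\[
\E\Lambda(x+\sigma Z)^2\le\Lambda_0^2\,\E(1+2\sigma|\xi|)^{m/(8D)}.
\]
Put $\beta=\sqrt{\log n}$, so that $(1+\sigma\beta)^m=e^{\beta^2}$. Bernoulli's inequality gives $1+2\sigma|\xi|\le(1+\sigma\beta)^{1+2|\xi|/\beta}$. Therefore
\[
(1+2\sigma|\xi|)^m\le e^{\beta^2+2\beta|\xi|}\le n^2e^{|\xi|^2}.
\]
We have $\E e^{|\xi|^2/(8D)}=(1-1/(4D))^{-1}$. Multiplying over the $D$ coordinates gives
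\[
\E\omega^2\le\Lambda_0^{2D}n^{1/4}\big(1-\tfrac1{4D}\big)^{-D}\le\tfrac43e^4n^{1/4}\le73\,n^{1/4}.\tag*{$\blacksquare$}
\]

\subsubsection{Proof of Lemma~\ref{desc}}
Write $g_c=\nabla\Phi_c(\Theta^t)$ and $\Delta_c=\mu(\Theta^t-\Theta_c^{t+1})$. Let $g$ and $\Delta$ be their $p_c$-weighted averages, and put $e=\Delta-g$. In both parts the local iterates lie in $\cW_{1/4}$. If \eqref{test} holds, then
\[
\|\Delta_c-g_c\|\le\eta(\|g_c\|+\varepsilon_c)+\varepsilon_c+(L/\mu)\|\Delta_c\|.
\]
Using $\|\Delta_c\|\le\|g_c\|+\|\Delta_c-g_c\|$, we get $\|\Delta_c-g_c\|\le\kappa\|g_c\|+4\varepsilon_c$.

In part (2), a client may have no admissible point. Suppose $\varepsilon_c\le1$, and consider $F_c+\frac\mu2\|\cdot-\Theta^t\|^2$ on the ball of radius $(G+2)/\mu$ about $\Theta^t$. Its outward derivative on the boundary is at least $1$. Its minimizer is thus interior and satisfies \eqref{test}. So a client with no admissible point has $\varepsilon_c>1$, and then $\|\Delta_c-g_c\|=\|g_c\|\le G\varepsilon_c$. In all cases,
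\begin{equation}\label{err}
\|e\|\le\kappa\sum_cp_c\|g_c\|+(G+4)\varepsilon .
\end{equation}

(1) Here $\Theta^{t+1}=\Theta^t-\Delta/\mu$. Smoothness and $L\le\mu$ give
\[
\Phi(\Theta^{t+1})-\Phi(\Theta^t)\le\frac{-2\langle g,\Delta\rangle+\|\Delta\|^2}{2\mu}=\frac{\|e\|^2-\|g\|^2}{2\mu}.
\]
By \eqref{err}, $\|e\|\le\kappa B\|g\|+(G+4)\varepsilon$. Convexity of the square then gives $\|e\|^2\le\kappa B\|g\|^2+(G+4)^2\varepsilon^2/(1-\kappa B)$, which proves the claim.

(2) Let $z=\Theta^{t+1}-\Theta^t$. The projection satisfies $-\mu z-\Delta\in N_\cW(\Theta^{t+1})$, so $\langle\Delta,z\rangle\le-\mu\|z\|^2$. Therefore
\[
\Phi(\Theta^{t+1})-\Phi(\Theta^t)\le-\mu\|z\|^2+\|e\|\|z\|+\tfrac\mu4\|z\|^2\le-\tfrac\mu2\|z\|^2+\|e\|^2/\mu .
\]
The distance to be bounded at $\Theta^{t+1}$ is at most $\|\nabla\Phi(\Theta^{t+1})-\mu z-\Delta\|\le\frac32\mu\|z\|+\|e\|$. Its square is thus at most
\[
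9\mu\big(\Phi(\Theta^t)-\Phi(\Theta^{t+1})\big)+11\|e\|^2 .
\]
The average over $t$ of the first term is at most $9\mu G\operatorname{diam}(\cW)/\tau$. For the second, use \eqref{err} with $\|g_c\|\le G$ and $\kappa\le3\tau^{-1/3}$. \hfill$\blacksquare$

\subsection{Proofs of Theorems~\ref{t1} and~\ref{t2}}\label{sB}

\begin{proof}[Proof of Theorem~\ref{t1}]
We use Landau's interpolation argument. The function $h=\cL_c^\gamma-\cL_c$ is $2L$-smooth on $\cW_{1/2}$, and $|h|\le G\sigma\sqrt D$ there by Lemma~\ref{reg}. Fix $\Theta\in\cW_{1/4}$ and $0<r\le1/4$. Taylor expansion over a step of length $r$ along $\nabla h(\Theta)$ gives
\[
\|\nabla h(\Theta)\|\le2G\sigma\sqrt D/r+Lr .
\]
If $\sigma\le1/16$, take $r=\sqrt\sigma$. Otherwise use $\|\nabla h\|\le2G\le8G\sqrt\sigma$. In both cases $\varepsilon_c^2\lesssim\sigma=\gamma^{-1/2}$, and Lemma~\ref{desc}(1) applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t2}]
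Both $S$ and $S_\delta$ are at most $G$. This accounts for the minimum with $1$. It also settles the case $N=0$, in which $m$ is bounded. Assume $N\ge1$, so that $N\asymp m$.

(1) Take $\Phi_c=\cL_c^{[\delta]}$. Lemma~\ref{lq} and Jackson's theorem give
\[
\sup_{\Theta\in\cW_{1/2}}|\E[\omega\ell(\Theta;U)]-\cL_c(\Theta)|\lesssim1/m .
\]
By (F2) and Fubini's theorem, $\|\E\nabla F_c-\nabla\Phi_c\|\lesssim1/(\delta m)$ on $\cW_{1/4}$. Now apply (F3) to $g=\nabla\ell^{[\delta]}$, with $H_0=G$ and $H_1=dG/\delta$. This gives
\begin{equation}\label{eps}
\E\varepsilon_c^2\lesssim(\delta m)^{-2}+n^{-3/4}\log(2+1/\delta)\lesssim(\delta m)^{-2},
\end{equation}
because $m^2\lesssim\sqrt n\log n$ under \eqref{range}. Apply Lemma~\ref{desc}(2), take expectations, and use $\nabla\Phi=\nabla\cL^{[\delta]}\in\partial_\delta\cL$.

(2) Since $N\ge1$, we have $\delta=m^{-1/2}\le1/4$. Take $\Phi_c=\cL_c$. Smoothness gives $\|\nabla\cL_c^{[\delta]}-\nabla\cL_c\|\le L\delta$. Together with \eqref{eps}, this yields $\E\varepsilon_c^2\lesssim(\delta m)^{-2}+\delta^2=2/m$. Lemma~\ref{desc}(2) completes the proof.
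\end{proof}

\subsection{Proofs of Theorems~\ref{t3} and~\ref{t4}}\label{sC}

In this subsection $\Phi_c=\cL_c$ and $g(x)=\nabla_\Theta\ell(\Theta;x)$. All bounds are uniform over $\Theta\in\cW_{1/4}$.

\begin{proof}[Proof of Theorem~\ref{t3}]
Let $g'$ be the Jacobian of $g$. We claim that
\[
\|g(\clip(X+\sigma Z))-g(X)-\sigma g'(X)Z\|\lesssim\sigma^2\|Z\|^2 .
\]
If $\sigma\|Z\|\le1$, no clipping occurs, and this is Taylor's theorem with Lemma~\ref{reg}. Otherwise the left side is $O(1+\sigma\|Z\|)=O(\sigma^2\|Z\|^2)$. The linear term has mean zero, so $\varepsilon_c\lesssim\sigma^2=\gamma^{-1}$. Apply Lemma~\ref{desc}(1).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t4}]
By Lemma~\ref{desc}(2), it suffices to bound $\E\varepsilon_c^2$.

Suppose first that $\gamma<\alpha^{-2}\log n$. As before we may assume $N\ge1$. The ellipse $2\mathcal E_{1+\alpha/2}$ lies within $\alpha$ of $[-2,2]$. By (F1), each component $g_k$ of $g$ therefore has $E_N(g_k)\lesssim(1+\alpha/2)^{-N}$. Lemma~\ref{lq} and (F3) give
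\[
\E\varepsilon_c^2\lesssim(1+\alpha/2)^{-2N}+n^{-3/4}.
\]
Here $N\asymp m$ and $m\le(1+1/\alpha)\log n$. Both terms are thus at most $e^{-c_3m}$ for small enough $c_3$.

Now suppose that $\gamma\ge\alpha^{-2}\log n$. Write $\tilde Y=X+\sigma\xi$ with $\xi=Z+\ii Z'$, and let $\mathcal A=\{\sigma\max_k|\xi_k|\le\alpha\}$. On $\mathcal A$, the disc $\{X+s\sigma\xi:s\in\mathbb C,\ |s|\le1\}$ lies in $\Omega$. Both $\mathcal A$ and the law of $\xi$ are invariant under $\xi\mapsto e^{\ii t}\xi$. Averaging over $t$ and using the mean value property gives
\[
\E[g(\tilde Y)\mathbf 1_{\mathcal A}\mid X]=g(X)\Pr(\mathcal A).
\]
Since $g$ is bounded on $\Omega$, the bias of $\nabla F_c$ is $O(\Pr(\mathcal A^c))$. Moreover, $\Pr(\mathcal A^c)\le De^{-\alpha^2\gamma/2}\le Dn^{-1/2}$. Applying (F3) with $\omega=\mathbf 1\{\tilde Y\in\Omega\}$ gives $\E\varepsilon_c^2\lesssim1/n$.
\end{proof}

\subsection{Proof of Theorem~\ref{t5}}\label{sD}

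We construct pairs of clean laws that are hard to distinguish after noise is added and have no common approximate stationary point. Write $\theta$ for the trainable weight, $\varphi=\spl'$ for the logistic function, and $(I_t,Q_t)_{t\le T}$ for an input sequence. Superscripts $(0)$ and $(1)$ refer to the two laws.

\subsubsection{Reduction to testing}
Suppose the two laws of the full noisy data set are within total variation $1/2$. Suppose also that $S^{(0)}+S^{(1)}\ge2s$ on $\cW$. Then every estimator satisfies
\[
\Pr\nolimits_0\big(S^{(0)}(\hat\theta)\ge s\big)+\Pr\nolimits_1\big(S^{(1)}(\hat\theta)\ge s\big)
\ge\Pr\nolimits_0\big(S^{(0)}(\hat\theta)\ge s\big)+\Pr\nolimits_1\big(S^{(0)}(\hat\theta)<s\big)\ge\tfrac12 .
\]
It follows that
\begin{equation}\label{lecam}
\max_j\E_jS^{(j)}(\hat\theta)^2\ge s^2/4 .
\end{equation}
The same holds for $S_\delta$.

In each construction, the two clean laws are mixtures that differ only within one component. In that component, one coordinate $v$ is independent of the others and has law $\nu_0$ or $\nu_1$. The total variation between the data sets is therefore at most $Cn$ times that between $\nu_0*\mathcal N(0,\sigma^2)$ and $\nu_1*\mathcal N(0,\sigma^2)$.

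\begin{lemma}\label{tv}
Let $A=2+\log(8C)$. If laws $\nu_0,\nu_1$ on $[-1,1]$ have equal moments up to order $M\ge Am$, then their convolutions with $\mathcal N(0,\sigma^2)$ are within total variation $1/(2Cn)$.
\end{lemma}

\begin{proof}
For a Borel set $\mathcal B$, the function $H(z)=(2\pi\sigma^2)^{-1/2}\int_{\mathcal B}e^{-(y-z)^2/(2\sigma^2)}dy$ is entire, and $|H(z)|\le e^{(\operatorname{Im}z)^2/(2\sigma^2)}$. Take $\rho=1+\sigma\sqrt{\log n}$. Then $|H|\le\sqrt n$ on $\mathcal E_\rho$, $\rho^m=n$, and $\rho-1\ge n^{-1/4}$. Moment matching and (F1) give
\[
\Big|\int H\,d(\nu_0-\nu_1)\Big|\le\frac{4\sqrt n\,\rho^{-M}}{\rho-1}\le4n^{1-A}\le\frac1{2Cn}.\qedhere
\]
\end{proof}

For ReLU we need moment-matching laws that are also concentrated near zero. Write $v_+=\max\{v,0\}$.

\begin{lemma}\label{prior}
For every integer $M\ge1$ there are symmetric laws $\nu_0,\nu_1$ on $[-1,1]$, with equal moments up to order $M$, such that
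\[
\E_jv_+\le\frac1M,\qquad\E_jv_+^2\le\frac3{2M^2},\qquad\E_0v_+-\E_1v_+\ge\frac1{160M}.
\]
\end{lemma}

\begin{proof}
The Jackson kernel
\[
\mathcal J(t)=\frac{3}{M(2M^2+1)}\Big(\frac{\sin(Mt/2)}{\sin(t/2)}\Big)^4
\]
has mean one, degree $2M-2$, nonnegative Fourier coefficients, and $\mathcal J(0)\ge M$. Hence
\[
\mathcal J(t)\cos3Mt=\sum_{k=M+2}^{5M-2}b_k\cos kt,\qquad b_k\ge0,\qquad\sum_kb_k\ge M .
\]
Let $\nu_j$ be the law of $v=\sin(t/2)$, where $t\in[-\pi,\pi]$ has density $\mathcal J(t)(1-(-1)^j\cos3Mt)/(2\pi)$. Odd moments vanish. Even moments up to order $M$ agree, because $\sin^{2l}(t/2)$ is a trigonometric polynomial of degree $l$.

The function $\sin^2(Mt/2)/\sin^2(t/2)$ has mean $M$, so $\E_jv^2\le6/(2M^2+1)\le3/M^2$. By symmetry, this gives the first two bounds. Finally, $|\sin(t/2)|\cos kt$ has mean $-2/(\pi(4k^2-1))$. Therefore
\[
\E_0v_+-\E_1v_+=\frac2\pi\sum_k\frac{b_k}{4k^2-1}\ge\frac1{50\pi M}\ge\frac1{160M}.\qedhere
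\]
\end{proof}

\subsubsection{Proof of parts (1) and (2)}
\emph{Encoder.} The first layer computes $h_1=(\theta I_t+Q_t)_+$ and $h_2=(I_{t-1})_+$. The second computes $h_1$ and $(h_1-h_2)_+$. Further hidden layers copy these two channels, and the last layer outputs their difference $\min\{h_1,h_2\}$. All unused weights are zero.

Let $x(a,u,v)$ be the sequence with $I_T=a$, $Q_T=u$, $I_{T-1}=v$, and all other entries zero. Its encoding vanishes before time $T$. Take $x^{ref}=x(a,u,v)$ and $x_1^{neg}=x(0,1,1)$, and set the other sequences in the tuple to zero. Then
\[
\ell=\spl\big(\min\{(\theta a+u)_+,v_+\}\big)+K\log2 .
\]

\emph{Data.} Fix an integer $M\ge Am$ and a width $0<w\le1/4$ such that $\lambda:=1/(Mw)\le10^{-4}$. Independently of $(a,v)$, let $u$ have density $\varrho(u)=(1-|u|/w)_+/w$. With probability $16\lambda$, set $v=1$ and let $a$ be a uniform sign. Otherwise set $a=1$ and draw $v$ from the law $\nu_j$ of Lemma~\ref{prior}. By Lemma~\ref{tv}, the data sets are within total variation $1/2$.

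Since $u$ has a density, we may differentiate under the expectation. On $\cW_{1/2}=[-3/4,3/4]$ this gives
\begin{equation}\label{der}
(\cL^{(j)})'(\theta)=8\lambda\big[\psi(\theta)-\psi(-\theta)\big]+(1-16\lambda)\psi_j(\theta),
\end{equation}
where
\[
\psi(\theta)=\E\big[\varphi(\theta+u)\mathbf 1\{\theta+u>0\}\big],\qquad
\psi_j(\theta)=\E_{v\sim\nu_j}\int_0^{v_+}\varphi(r)\varrho(r-\theta)\,dr .
\]

\emph{Smoothness.} We have $\varphi(r)\mathbf 1\{r>0\}=\frac12\mathbf 1\{r>0\}+(\varphi(r)-\frac12)_+$. So $\psi$ has Lipschitz constant at most $1/(2w)+1/4\le1/w$. The density $\varrho$ is bounded by $1/w$ and is $w^{-2}$-Lipschitz. Hence $0\le\psi_j\le\lambda$, and $\psi_j$ is $(\lambda/w)$-Lipschitz. By \eqref{der}, $\cL^{(j)}$ is $(17\lambda/w)$-smooth.

\emph{The region $|\theta|\ge w/2$.} For $\theta\ge w/2$, the same decomposition gives $\psi(\theta)-\psi(-\theta)\ge\frac12\Pr(|u|<w/2)=3/8$. The first term of \eqref{der} is odd, and so has magnitude at least $3\lambda$ throughout this region. Thus $(\cL^{(j)})'(\theta)$ has the sign of $\theta$ and magnitude at least $2\lambda$.

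\emph{The region $|\theta|\le w/2$.} The function $k(r)=\varphi(r)\varrho(r-\theta)$ is $(2/w^2)$-Lipschitz, and $k(0)\ge1/(4w)$. By Lemma~\ref{prior},
\[
|\psi_j(\theta)-k(0)\E_jv_+|\le w^{-2}\E_jv_+^2\le\tfrac32\lambda^2 .
\]
Therefore
\[
(\cL^{(0)})'(\theta)-(\cL^{(1)})'(\theta)\ge(1-16\lambda)(\lambda/640-3\lambda^2)\ge10^{-3}\lambda .
\]

\emph{Separation.} In both regions the magnitudes of the two derivatives sum to at least $10^{-3}\lambda$. If $\delta\le10^{-5}w$, every element of $\partial_\delta\cL^{(j)}(\theta)$ is within $1.7\cdot10^{-4}\lambda$ of $(\cL^{(j)})'(\theta)$. At $\theta=\pm1/4$ these elements have the sign of $\theta$, so adding the normal cone cannot reduce their magnitude. Hence, on all of $\cW$,
\[
S^{(0)}+S^{(1)}\ge S_\delta^{(0)}+S_\delta^{(1)}\ge6\cdot10^{-4}\lambda .
\]
By \eqref{lecam}, both minimax risks are at least a constant times $\lambda^2$.

For part (1), take $w=10^5\delta$ and $M=\lceil\max\{Am,10^4/w\}\rceil$. Then $\lambda\asymp\min\{1,1/(\delta m)\}$.

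For part (2), take $w=\sqrt{17/(LM)}$, so that $17\lambda/w=L$ and $\lambda^2=L/(17M)$. The constraints on $w$ and $\lambda$ hold once $M\ge M_0$, for an integer $M_0$ depending only on $L$. With $M=\max\{\lceil Am\rceil,M_0\}$ and $m\ge1$, we get $\lambda^2\asymp1/m$. \hfill$\blacksquare$

\subsubsection{Proof of part (3)}
\emph{Encoder.} The first layer computes $\spl(\theta I_t+Q_t)$ and $\spl(-Q_t)$. Call their difference $y_t$. Each further hidden layer computes $\spl(y_t)$ and $\spl(-y_t)$, whose difference is again $y_t$. The last layer outputs $y_t$. Note that $y_t=Q_t$ whenever $I_t=0$.

Let $x^{ref}$ have $(I_T,Q_T)=(a,v)$, let $x_1^{neg}$ have $(I_T,Q_T)=(0,1)$, and set every other entry of the tuple to zero. Then
\[
\ell=\spl\big(\spl(\theta a+v)-\spl(-v)\big)+K\log2 .
\]
At $\theta=0$ its derivative is $a\varphi(v)^2$. For $a=\pm1$ its second derivative is $\varphi'(y_T)\varphi(\theta a+v)^2+\varphi(y_T)\varphi'(\theta a+v)$. For $|\theta|,|v|\le1$, this lies in $[c_5,1]$ for an absolute constant $c_5>0$.

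\emph{Data and separation.} Under hypothesis $j$, with probability $1/2$ take $a=-1$ and $v\sim\nu_0$. Otherwise take $a=1$ and $v\sim\nu_j$. Put $\Gamma=\int\varphi^2\,d(\nu_1-\nu_0)$, so that $|\Gamma|\le1$.

The objective $\cL^{(0)}$ is even and $c_5$-strongly convex. Hence $S^{(0)}(\theta)\ge c_5|\theta|$ on $\cW$, including the endpoints. Also $(\cL^{(1)})'(0)=\Gamma/2$. If $|\theta|<|\Gamma|/4$, then $\theta$ is interior to $\cW$ and $S^{(1)}(\theta)\ge|\Gamma|/4$. Thus $S^{(0)}+S^{(1)}\ge c_5|\Gamma|/4$ on $\cW$. By \eqref{lecam}, the risk is at least a constant times $\Gamma^2$ whenever the data sets are within total variation $1/2$.

\emph{The term $1/n$.} Let $\nu_0$ be uniform on $\{\pm1\}$. Let $\nu_1$ put mass $\frac12\pm s$ on $\pm1$, with $s=(8Cn)^{-1/2}$. The Kullback--Leibler divergence is at most $4s^2$ per sample, so Pinsker's inequality bounds the total variation by $1/2$. Here $\Gamma=s\tanh(1/2)$, which gives risk $\gtrsim1/n$.

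\emph{The term $e^{-c_4m}$.} Let $k$ be the least odd integer greater than $\lceil Am\rceil$. Let $\nu_j$ be the law of $\cos t$, where $t\in[-\pi,\pi]$ has density $(1-(-1)^j\cos kt)/(2\pi)$. These laws have equal moments up to order $k-1$, so Lemma~\ref{tv} applies. Moreover,
\[
\Gamma=\frac1\pi\int_{-\pi}^\pi\varphi(\cos t)^2\cos kt\,dt .
\]
Since $k$ is odd, only the odd part of $\varphi^2$ contributes. That part is
\[
\tfrac12\tanh(v/2)=\sum_{l\ge0}\frac{2v}{v^2+(2l+1)^2\pi^2},
\]
and the series converges uniformly on $[-1,1]$. We use the classical identity
\[
\frac1\pi\int_{-\pi}^\pi\frac{\cos kt}{z-\cos t}\,dt=\frac{2\,(z+\sqrt{z^2-1})^{-k}}{\sqrt{z^2-1}},\qquad z\notin[-1,1],
\]
with the branch $\sqrt{z^2-1}\sim z$ at infinity. Taking real parts at $z=\ii b$, $b>0$, gives
\[
\frac1\pi\int_{-\pi}^\pi\frac{\cos t\,\cos kt}{\cos^2t+b^2}\,dt=\frac{2(-1)^{(k-1)/2}}{\sqrt{1+b^2}\,\big(b+\sqrt{1+b^2}\big)^k}.
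\]
All terms of the series therefore contribute with the same sign. Keeping only $b=\pi$ gives $|\Gamma|\ge7^{-k}$. Since $k\le Am+3$, the risk is $\gtrsim e^{-c_4m}$ with $c_4=A\log49$.

The larger of the two lower bounds is at least half their sum, which proves part (3). \hfill$\blacksquare$

\end{document}
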